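\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp bounds for mean-variance insider control\\ with execution delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 60H30; 60G15; 34K50; 91G10; 93E20.

\paragraph{Keywords:} Insider control, execution delay, stochastic delay equation, Donsker delta functional, Sharpe ratio, Lambert function.

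\begin{abstract}
We study how close an insider can get to a sure profit, in mean square, when her orders are executed with a delay $r$. The market has one Brownian asset, a deterministic market price of risk, a horizon $T$ and no solvency constraints.

\vskip 0.2cm
If she knows $B(T_0)$ with $T_0>T$, the least error is $\exp(-(\kappa+o(1))/r)$ as $r\to0$. The constant $\kappa$ is explicit, and it is positive exactly when $T_0<2T$. In that range her best Sharpe ratio is exponentially large in $1/r$, although the market is viable for logarithmic utility. When the market price of risk is constant, a single bit of $B(T_0)$ attains the rate $\kappa$.

\vskip 0.2cm
More generally, we find the exact rate for every finite vector of Wiener integrals whose conditional covariance at time $T$ is nondegenerate. The supremum of these rates is about $0.102\,T$. Over all inside information satisfying the Jacod condition the best rate is about $0.491\,T$, and it is attained by information of arbitrarily small entropy.
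\end{abstract}

\section{Introduction}

Inside information helps a controller, and delay hinders her. Draouil and \O ksendal \cite{DO} asked how the two effects combine. They considered the wealth equation
\begin{equation}\label{wealth}
dX(t)=\pi(t)X(t-r)\,[b(t)dt+\sigma(t)dB(t)],\qquad 0\le t\le T,
\end{equation}
and an insider who knows $B(T_0)$. Her optimal logarithmic utility is finite if $T_0>T$, and the market is then called viable. If $T_0=T$ it is infinite, whatever the delay $r$.

The optimal portfolio in \cite{DO} contains the factor $X(t)/X(t-r)$, which cancels the delay. Here we subject the control itself to the delay, so that it cannot be cancelled. If $T_0=T$ the insider still has a sure profit, by buying or selling at time $0$ and holding. We determine how much of this survives when $T_0>T$.

There is related work in several directions. For the logarithmic utility of an insider we mention \cite{PK,AIS}, and \cite{DE} for the case of delayed observations. Quadratic criteria for insiders without delay are treated in \cite{BO,C}. Linear-quadratic control with delay and without inside information is treated in \cite{LM,ZX}. For exponential criteria under delay, including small delay limits, see \cite{BD,D1,D2}. The closest of these to our problem are \cite{BO} and \cite{LM}, each of which has one of its two ingredients. We go beyond them in two ways:
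\begin{itemize}
\item We combine the two ingredients and find the exact exponential rate for nondegenerate Gaussian information. The main point is a lower bound on the error which holds for all delayed controls, with no moment conditions.
\item We find the best rate that any information satisfying the Jacod condition can give, and we construct information which attains it. The constant is twice the Shannon control capacity of Ranade and Sahai \cite{RS} for a centred Gaussian gain.
\end{itemize}

The setting is as follows. Let $B$ be a Brownian motion with augmented filtration $\{\F_t\}$, and put $\F_t=\F_0$ for $t<0$. The market price of risk $\mu=b/\sigma\in L^2[0,T]$ is deterministic, and
\[
R(t)=\int_0^t\mu(s)ds+B(t).
\]
The control $u(t)$ is $\sigma(t)$ times the amount invested. In \eqref{wealth} it is $\sigma(t)\pi(t)X(t-r)$. The gain is
\[
G(u)=\int_0^Tu(t)dR(t).
\]
The insider knows a random variable $Z$ from the start, and $u(t)$ may depend only on $\F_{t-r}\vee\sigma(Z)$. As usual in mean-variance theory, wealth may become negative.

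\begin{problem}\label{prob}
Find the behaviour as $r\to0$ of
\[
e_r(Z)=\inf_u\E[(1-G(u))^2].
\]
\end{problem}

Optimizing over multiples of $u$ gives $e_r(Z)=1/(1+S_r^2)$, where $S_r$ is the supremum of the Sharpe ratios $\E[G]/\sqrt{\operatorname{Var}G}$ of nonzero square integrable gains. For $Z=B(T_0)$ we prove
\begin{equation}\label{kappa}
\lim_{r\to0}r\ln\frac1{e_r(Z)}=\kappa:=
\begin{cases}
\dfrac{Tw^2}{1+w},\ \text{ where }(1+w)e^w=\dfrac{2T}{T_0}, & T<T_0<2T,\\[3mm]
0, & T_0\ge 2T.
\end{cases}
\end{equation}
Thus the sure profit at $T_0=T$ persists, up to an exponentially small mean square error, precisely for $T_0<2T$.

The plan of the paper is the following:
\begin{itemize}
\item In Section 2 we write Problem \ref{prob} as a parametrised problem.
\item In Section 3 we solve the delay problem without inside information.
\item In Sections 4 and 5 we prove matching bounds for Gaussian information.
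\item In Section 6 we compute the rate in special cases and apply it to a harvesting model.
\item In Section 7 we treat general inside information.
\end{itemize}

\section{The Donsker delta functional and the parametrised problem}

For an interval $I=[s_0,s_1]$, let $\A_r(I)$ be the set of processes $v$ on $I$ which satisfy $\int_Iv^2dt<\infty$ a.s.\ and are predictable for the filtration
\[
\sigma\big(B(s)-B(s_0):\ s_0\le s\le t-r\big),\qquad t\in I.
\]
We write $\A_r=\A_r([0,T])$. An \emph{insider control} is a process $u(t,Z)$, where $u(t,\omega,z)$ is jointly measurable and $u(\cdot,z)\in\A_r$ for each $z$.

We assume the \emph{Jacod condition} \cite{J} at time $T$: the conditional law of $Z$ given $\F_T$ is a.s.\ absolutely continuous with respect to the law $P_Z$ of $Z$. Then the law of $(\omega,Z)$ on $\F_T\otimes\mathcal B$ is absolutely continuous with respect to $P\otimes P_Z$. As in Section 3 of \cite{DO}, the gain is obtained by substituting $z=Z$ in a jointly measurable version of $G(u(\cdot,z))$. The Jacod condition holds for every discrete $Z$, and also in the following case.

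\subsection{Gaussian inside information}

Let $T_0>T$, $\beta\in L^2([0,T_0];\R^d)$ and
\begin{equation}\label{gauss}
Z=\int_0^{T_0}\beta(t)dB(t),\qquad\text{with }\ \Sigma:=\int_T^{T_0}\beta(t)\beta(t)^{\top}dt\ \text{ positive definite}.
\end{equation}
For fixed $z\in\R^d$ put
\[
Y(t)=\sqrt r\Big(z-\int_0^t\beta\,dB\Big),\qquad
U(y)=\tfrac12\,y\cdot\Sigma^{-1}y=\max_{\theta\in\R^d}\big\{\theta\cdot y-\tfrac12\theta\cdot\Sigma\theta\big\}.
\]
The conditional expectation of the Donsker delta functional $\delta_Z(z)$ is the conditional density of $Z$, that is,
\[
\E[\delta_Z(z)|\F_T]=c_\Sigma\,e^{-U(Y(T))/r},\qquad c_\Sigma=\det(2\pi\Sigma)^{-1/2}.
\]
Hence
\begin{equation}\label{param}
\E[(1-G(u))^2]=c_\Sigma\int_{\R^d}\E\Big[\big(1-G(u(\cdot,z))\big)^2e^{-U(Y(T))/r}\Big]dz.
\end{equation}

\section{The delay problem without inside information}

This problem is studied through Riccati equations in \cite{LM,ZX}. We need an explicit dual solution, namely the variance-optimal signed martingale density in the sense of Schweizer \cite{S}. It solves a delay equation of the form \eqref{wealth}.

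For $I=[s_0,s_1]$ and $0\le f\in L^1(I)$ define
\[
\Xi_r(f;I)=1+\sum_{k\ge1}\int_{D_k}f(t_1)\cdots f(t_k)\,dt,\qquad
D_k=\{t\in I^k:\ t_{i+1}-t_i>r\text{ for all }i<k\}.
\]
This is the partition function of a gas of hard rods \cite{T}. The set $D_k$ is empty for $k>|I|/r+1$.

Suppose that $dR=\varphi\,dt+d\tilde B$ on $I$, where $\varphi\in L^2(I)$ is deterministic and $\tilde B$ is a Brownian motion under a probability $\tilde P$ equivalent to $P$. Let $\rho(t)$ solve
\begin{equation}\label{rho}
d\rho(t)=-\varphi(t)\rho(t-r)\,d\tilde B(t),\quad t\in I;\qquad \rho(t)=1,\quad t\le s_0,
\end{equation}
and put $\rho=\rho(s_1)$. Iterating \eqref{rho}, we see that $\rho-1$ is the sum over $k\ge1$ of the iterated It\^o integrals of $(-1)^k\varphi^{\otimes k}\mathbf 1_{D_k}$. So $\rho$ has chaos order at most $|I|/r+1$, all its moments are finite, and
\[
\tilde\E[\rho]=1,\qquad\tilde\E[\rho^2]=\Xi_r(\varphi^2;I).
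\]

\begin{lemma}\label{dual}
\begin{enumerate}
\item[(i)] If $v\in\A_r(I)$ and $G=\int_Iv\,dR\in L^{3/2}(\tilde P)$, then $\tilde\E[\rho G]=0$.
\item[(ii)] We have
\[
\min_{v\in\A_r(I)}\tilde\E\Big[\Big(1-\int_Iv\,dR\Big)^2\Big]=\frac1{\Xi_r(\varphi^2;I)},
\]
and the minimum is attained.
\end{enumerate}
\end{lemma}

\dproof
(i) Put $s=\max(s_0,s_1-r)$. The restriction of $v$ to $[s,s_1]$ is $\F_s$-measurable. So, given $\F_s$, the variable $G$ is Gaussian with variance $q=\int_s^{s_1}v^2dt$. Therefore $\tilde\E[q^{3/4}]\le C\,\tilde\E|G|^{3/2}<\infty$. It follows that $\int_s^{s_1}v\,dR$ belongs to $L^{3/2}$, and hence so does $\int_{s_0}^sv\,dR$. Repeating this finitely many times, we get $(\int_Iv^2dt)^{1/2}\in L^{3/2}$.

The martingale $\rho(t)$ is bounded in $L^3$. The Burkholder--Davis--Gundy and H\"older inequalities therefore justify the identities
\[
\tilde\E\Big[\rho\int_Iv\,d\tilde B\Big]=-\tilde\E\Big[\int_I\rho(t-r)\varphi v\,dt\Big],\qquad
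\tilde\E\Big[\rho\int_Iv\varphi\,dt\Big]=\tilde\E\Big[\int_I\rho(t-r)\varphi v\,dt\Big].
\]
In the second one we conditioned on $\F_{t-r}$. Adding them gives (i).

(ii) Let $\mathcal R_n$ consist of the sums of a constant and of iterated integrals of orders $k\le n$ with square integrable kernels supported in $D_k$. If $F\in\mathcal R_n$ and $n\ge1$, then $F=\tilde\E[F]+\int_Iv\,d\tilde B$, where $v(t)$ is obtained by setting the last variable of each kernel equal to $t$. The support condition gives $v\in\A_r(I)$ and $\int_Iv\varphi\,dt\in\mathcal R_{n-1}$. Since
\[
F=\tilde\E[F]+\int_Iv\,dR-\int_Iv\varphi\,dt,
\]
induction on $n$ shows that $F$ is a constant plus the gain of a control in $\A_r(I)$.

In particular $\rho=c-\int_Iv\,dR$ for some constant $c$ and some $v\in\A_r(I)$. Multiplying by $\rho$ and using (i) gives $c=\tilde\E[\rho^2]$. The control $v/c$ thus has error $\tilde\E[\rho^2]/c^2=1/c$. Conversely, any square integrable gain $G$ satisfies $1=\tilde\E[\rho(1-G)]$ by (i). The Cauchy--Schwarz inequality shows that its error is at least $1/c$.
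\fproof

Since $\Xi_r(f;I)\le\exp(\int_If)$, a trader without inside information has error at least $\exp(-\int_0^T\mu^2dt)$, for every $r$.

Let $W$ be the Lambert function, defined by $W(s)e^{W(s)}=s$ for $s\ge0$. It is increasing, concave and $1$-Lipschitz, and $W(x^2)\le\min(x^2,|x|)$. Put
\[
\Lambda_r(f;I)=r\ln\Xi_r(f/r;I).
\]

\begin{lemma}\label{rods}
\begin{enumerate}
\item[(i)] For a constant $s\ge0$ we have $|I|\,W(s)\le\Lambda_r(s;I)\le(|I|+r)W(s)$.
\item[(ii)] If $g_r\to g$ in $L^2(I;\R^n)$ as $r\to0$, then
\[
\sup_{x\in\R^n\setminus\{0\}}\frac1{|x|^2}\Big|\Lambda_r\big((x\cdot g_r)^2;I\big)-\int_IW\big((x\cdot g)^2\big)dt\Big|\to0 .
\]
\end{enumerate}
\end{lemma}

\dproof
(i) The function $y(t)=\Xi_r(s/r;[0,t])$ solves $y'(t)=(s/r)y(t-r)$ with $y=1$ on $[-r,0]$. With $l=W(s)/r$, the function $e^{lt}$ solves the same equation. The inequalities $e^{lt}\le y(t)\le e^{l(t+r)}$ hold on $[-r,0]$, and so for all $t$ by the method of steps.

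(ii) For $f_1,f_2\ge0$ we have $\Xi_r(f_1+f_2;I)\le\Xi_r(f_1;I)\exp(\int_If_2)$. To see this, expand the products and drop the separation constraints which involve a point carrying $f_2$. Hence $\Lambda_r(\cdot;I)$ is $1$-Lipschitz for the $L^1$ norm, as is $f\mapsto\int_IW(f)dt$. Moreover,
\[
\|(x\cdot g)^2-(x\cdot\bar g)^2\|_1\le|x|^2\,\|g-\bar g\|_2\,\|g+\bar g\|_2 .
\]
So it suffices to treat the case where $g_r=g$ is a step function, say with $k$ steps.

Dropping the constraints between different steps bounds $\Xi_r$ from above by a product over the steps. Deleting the first $r$ units of time from each step bounds it from below by a product over the shortened steps. By (i), the difference to be estimated is at most $kr|x|^2\|g\|_\infty^2$.
\fproof

\section{An upper bound for the error}

In this section and the next, $Z$ is given by \eqref{gauss}. For use in Subsection 6.1 we allow $\mu=\mu_r$ to depend on $r$, and we assume
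\begin{equation}\label{mr}
m_r:=\sqrt r\,\mu_r\to m\quad\text{in }L^2[0,T].
\end{equation}
For a fixed market $m=0$.

\begin{definition}
A simple martingale $M$ consists of a partition $0=t_0<\dots<t_J=T$ and an $\R^d$-valued martingale $M_0=0,M_1,\dots,M_J$ on a finite auxiliary probability space. We put $M(t)=M_j$ for $t_{j-1}<t\le t_j$. Define
\begin{align*}
H(t,\theta)&=W\big((m(t)+\theta\cdot\beta(t))^2\big)-\tfrac12(\theta\cdot\beta(t))^2,\\
\Phi(M)&=\E\Big[\int_0^TH(t,M(t))dt-\tfrac12M(T)\cdot\Sigma M(T)\Big],\qquad K=\sup_M\Phi(M).
\end{align*}
\end{definition}

Let $\lambda>0$ be the least eigenvalue of $\Sigma$. Since $W(x^2)\le|x|$, we have $H\le|m|+\frac12$. Hence
\begin{equation}\label{coercive}
\Phi(M)\le C_0-\tfrac\lambda2\,\E|M(T)|^2,\qquad C_0:=\int_0^T\big(|m|+\tfrac12\big)dt,
\end{equation}
and $0\le K\le C_0$.

Optimization over martingales is familiar from games with incomplete information \cite{AM,CR}. The adaptive choice of $\theta$ in our proofs is in the spirit of Blackwell's approachability \cite{B}.

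Given a partition, we write
\[
I_j=[t_{j-1},t_j],\qquad Y_j=Y(t_j),\qquad\Delta_j=Y_j-Y_{j-1},\qquad h_j(\theta)=\int_{I_j}H(t,\theta)dt .
\]
For $\theta\in\R^d$ define the probability $P^{j,\theta}$ by
\begin{equation}\label{tilt}
e^{-\theta\cdot\Delta_j/r}=\exp\Big(\frac1{2r}\int_{I_j}(\theta\cdot\beta)^2dt\Big)\frac{dP^{j,\theta}}{dP}.
\end{equation}
By the Girsanov theorem, $d\tilde B=dB-r^{-1/2}\theta\cdot\beta\,dt$ defines a $P^{j,\theta}$-Brownian motion on $I_j$. So Section 3 applies with
\begin{equation}\label{phi}
\varphi=(m_r+\theta\cdot\beta)/\sqrt r .
\end{equation}

\begin{theorem}\label{upper}
Assume \eqref{gauss} and \eqref{mr}. Then $\liminf_{r\to0}r\ln(1/e_r(Z))\ge K$.
\end{theorem}

\dproof
Fix a simple martingale $M$, and let $r<\min_j|I_j|$. Let $v_j^\theta$ be the optimal control of Lemma \ref{dual} on $[t_{j-1}+r,t_j]$ under $P^{j,\theta}$, extended by zero to $I_j$. Apply Lemma \ref{rods}(ii) with $x=(1,\theta)$ and $g_r=(m_r,\beta)\mathbf 1_{[t_{j-1}+r,t_j]}$. Together with \eqref{tilt} this gives
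\begin{equation}\label{block1}
\E\Big[\Big(1-\int_{I_j}v_j^\theta\,dR\Big)^2e^{-\theta\cdot\Delta_j/r}\Big]=e^{-(h_j(\theta)+o(1))/r}.
\end{equation}
The variable inside the expectation is independent of $\F_{t_{j-1}}$.

A \emph{node} of level $j$ is a sequence $\nu_j=(\theta_0,\dots,\theta_j)$ which $(M_0,\dots,M_j)$ takes with positive probability. Put
\[
V(\nu_j)=\E\Big[\sum_{i>j}h_i(M_i)-\tfrac12M_J\cdot\Sigma M_J\ \Big|\ (M_0,\dots,M_j)=\nu_j\Big].
\]
For every $y\in\R^d$, every node $\nu_{j-1}$ has a successor $\nu_j$ such that
\begin{equation}\label{child}
\theta_j\cdot y+h_j(\theta_j)+V(\nu_j)\ge\theta_{j-1}\cdot y+V(\nu_{j-1}).
\end{equation}
Indeed, by the martingale property the right side is the conditional average of the left side.

Fix $z$. At time $t_{j-1}$ the insider moves to the first successor, in some fixed order, which satisfies \eqref{child} with $y=Y_{j-1}$. On $I_j$ she uses
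\[
u(t,z)=X_{j-1}v_j^{\theta_j}(t),\qquad\text{where }X_j=1-\int_0^{t_j}u(t,z)dR(t).
\]
This control belongs to $\A_r$, because $v_j^\theta$ vanishes before $t_{j-1}+r$. Put
\[
N_j=X_j^2\exp\big(-(\theta_j\cdot Y_j+V(\nu_j))/r\big).
\]
By \eqref{block1} and \eqref{child} we have $\E[N_j|\F_{t_{j-1}}]\le e^{o(1)/r}N_{j-1}$. The $o(1)$ is deterministic and independent of $z$, since only finitely many values of $\theta$ occur. Moreover $N_0=e^{-\Phi(M)/r}$ and $N_J\ge X_J^2e^{-U(Y_J)/r}$. Hence
\[
\E\big[X_J^2e^{-U(Y_J)/r}\big]\le e^{-(\Phi(M)+o(1))/r}\quad\text{uniformly in }z.
\]
Use this control when $|z|\le1/r$, and the zero control otherwise. By \eqref{param},
\[
e_r(Z)\le Cr^{-d}e^{-(\Phi(M)+o(1))/r}+P(|Z|>1/r).
\]
The last term is $O(e^{-c/r^2})$ for some $c>0$. Since $M$ was arbitrary, the theorem follows.
\fproof

\section{A matching lower bound}

Fix $\varepsilon\in(0,1]$ so small that
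\[
\alpha:=(1+3T)\varepsilon\qquad\text{satisfies}\qquad\eta:=(2\alpha+\varepsilon)/\lambda\le1 .
\]
Choose a partition for which the numbers $\gamma_j=\int_{I_j}|\beta|^2dt$ satisfy $\gamma_j\le\varepsilon^2/8$ and $\sum_j\gamma_j^2\le\varepsilon^2$. Put
\[
\alpha_j=\gamma_j^2/\varepsilon+3\varepsilon|I_j|,\qquad\bar h_j(\theta)=h_j(\theta)+\alpha_j(1+|\theta|^2).
\]
Then $\sum_j\alpha_j\le\alpha$. The next lemma says that on one short interval a Gaussian weight is hardly more useful to the insider than the exponential weight in \eqref{block1}.

\begin{lemma}\label{block2}
There is $r_0>0$ such that for all $r<r_0$, $j\le J$, $x\in\R$, $\theta\in\R^d$ and $v\in\A_r(I_j)$,
\[
\E\Big[\Big(x-\int_{I_j}v\,dR\Big)^2\exp\Big(-\frac{\theta\cdot\Delta_j}r-\frac{|\Delta_j|^2}{2\varepsilon r}\Big)\Big]\ge x^2e^{-\bar h_j(\theta)/r}.
\]
\end{lemma}

\dproof
Work under $\tilde P=P^{j,\theta}$. Put $G=\int_{I_j}v\,dR$, $\zeta=\int_{I_j}\beta\,d\tilde B$ and $\chi=e^{-|\zeta|^2/\varepsilon}$. Since
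\[
\Delta_j=-\int_{I_j}(\theta\cdot\beta)\beta\,dt-\sqrt r\,\zeta,
\]
we have $|\Delta_j|^2\le2\gamma_j^2|\theta|^2+2r|\zeta|^2$. By \eqref{tilt}, the left side in the lemma is at least
\begin{equation}\label{first}
\exp\Big(\frac1{2r}\int_{I_j}(\theta\cdot\beta)^2dt-\frac{\gamma_j^2|\theta|^2}{\varepsilon r}\Big)\,\tilde\E[(x-G)^2\chi].
\end{equation}
The vector $\zeta$ is centred Gaussian and its covariance has trace $\gamma_j$. Therefore
\begin{equation}\label{mom}
\tilde\E[\chi^{-q}]\le(1-2q\gamma_j/\varepsilon)^{-1/2}\le2,\qquad0\le q\le3/\varepsilon .
\end{equation}
We may assume that $\tilde\E[(x-G)^2\chi]<\infty$. Then
\[
\tilde\E|x-G|^{3/2}\le\tilde\E[(x-G)^2\chi]^{3/4}\,\tilde\E[\chi^{-3}]^{1/4}<\infty .
\]
Let $\rho$ be given by \eqref{rho} and \eqref{phi}. Lemma \ref{dual}(i) gives $x=\tilde\E[\rho(x-G)]$, and so
\begin{equation}\label{second}
x^2\le\tilde\E[(x-G)^2\chi]\ \tilde\E[\rho^2/\chi].
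\end{equation}

Nelson's hypercontractive inequality states that $\|F\|_q\le(q-1)^{n/2}\|F\|_2$ if $q\ge2$ and $F$ has chaos order at most $n$ (see \cite{Ja}, Chapter 5). We apply it to $\rho$, with $n\le|I_j|/r+1$. By H\"older's inequality and \eqref{mom},
\begin{equation}\label{third}
\tilde\E[\rho^2/\chi]\le\|\rho\|_{2+2\varepsilon}^2\,\|1/\chi\|_{(1+\varepsilon)/\varepsilon}
\le2(1+2\varepsilon)^n\,\Xi_r(\varphi^2;I_j)\le6e^{2\varepsilon|I_j|/r}\,\Xi_r(\varphi^2;I_j).
\end{equation}
Finally, Lemma \ref{rods}(ii) shows that for small $r$ and all $\theta$,
\[
r\ln\big(6\,\Xi_r(\varphi^2;I_j)\big)\le\int_{I_j}W\big((m+\theta\cdot\beta)^2\big)dt+\varepsilon|I_j|(1+|\theta|^2).
\]
Combining this with \eqref{first}, \eqref{second} and \eqref{third} proves the lemma.
\fproof

\begin{theorem}\label{main}
Assume \eqref{gauss} and \eqref{mr}. Then
\[
\lim_{r\to0}r\ln\frac1{e_r(Z)}=K .
\]
\end{theorem}

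\dproof
By Theorem \ref{upper} it remains to bound the upper limit by $K$.

\smallskip\noindent
\emph{Step 1: Concave envelopes.} Put $A_J(\theta)=-\frac12\theta\cdot\Sigma\theta+\frac\varepsilon2|\theta|^2$. For $j=J,\dots,1$ let $A_{j-1}$ be the least concave majorant of $A_j+\bar h_j$. Thus $A_{j-1}(\theta)$ is the supremum of the averages of $A_j+\bar h_j$ over finitely supported laws with mean $\theta$. Unwinding the recursion, we get
\[
A_j(\theta)=\sup\E\Big[\sum_{i>j}\bar h_i(M_i)+A_J(M_J)\Big],
\]
where the supremum is over finitely valued martingales $M_j=\theta,M_{j+1},\dots,M_J$.

Since $\E|M_i|^2\le\E|M_J|^2$ and $2\alpha+\varepsilon\le\lambda$, we have $A_j\le C_0+\alpha$. So each $A_j$ is finite and concave on $\R^d$, and hence continuous. By \eqref{coercive},
\begin{equation}\label{A0}
A_0(0)\le\sup_M\Big\{\Phi(M)+\alpha+\frac{\eta\lambda}2\,\E|M_J|^2\Big\}\le(1-\eta)K+\eta C_0+\alpha .
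\end{equation}

\smallskip\noindent
\emph{Step 2: Their conjugates.} Define
\[
U_j(y)=\max_{\theta\in\R^d}\big\{\theta\cdot y+A_j(\theta)-\tfrac\varepsilon2|\theta|^2\big\}.
\]
Then $U_J=U$. The function in braces is strongly concave with modulus $\varepsilon$. So it has a unique maximizer $\theta_j(y)$, both $U_j$ and $\theta_j$ are continuous, and
\begin{equation}\label{smooth}
U_j(y+\Delta)\le U_j(y)+\theta_j(y)\cdot\Delta+\frac{|\Delta|^2}{2\varepsilon}.
\end{equation}
From $A_j+\bar h_j\le A_{j-1}$ we also get
\begin{equation}\label{super}
U_j(y)+\bar h_j(\theta_j(y))\le U_{j-1}(y).
\end{equation}

\smallskip\noindent
\emph{Step 3: An estimate for every control.} Let $r<r_0$. Fix $z$ and $v\in\A_r$, and put $X_j=1-\int_0^{t_j}v\,dR$. When the path of $B$ up to $t_{j-1}$ is frozen, the restriction of $v$ to $I_j$ belongs to $\A_r(I_j)$. So Lemma \ref{block2} applies conditionally on $\F_{t_{j-1}}$, with $x=X_{j-1}$ and $\theta=\theta_j(Y_{j-1})$. Together with \eqref{smooth} and \eqref{super} it gives
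\[
\E\big[X_j^2e^{-U_j(Y_j)/r}\,\big|\,\F_{t_{j-1}}\big]\ge X_{j-1}^2e^{-U_{j-1}(Y_{j-1})/r}.
\]
Iterating and using \eqref{param}, we obtain
\begin{equation}\label{integral}
e_r(Z)\ge c_\Sigma\int_{\R^d}e^{-U_0(\sqrt r\,z)/r}dz .
\end{equation}

\smallskip\noindent
\emph{Step 4: Conclusion.} By concavity there is $y^*$ such that $A_0(\theta)+\theta\cdot y^*\le A_0(0)$ for all $\theta$. Then $U_0(y^*)\le A_0(0)$. Restrict the integral in \eqref{integral} to the ball $|z-y^*/\sqrt r|\le1$. As $U_0$ is continuous, we get
\[
\limsup_{r\to0}r\ln\frac1{e_r(Z)}\le A_0(0).
\]
Now use \eqref{A0} and let $\varepsilon\to0$.
\fproof

\section{Explicit rates}

First let $Z=B(T_0)$ with $T_0>T$, and let $m$ be constant. For a simple martingale put
\[
q=\frac1T\int_0^T\E[M(t)^2]dt\le\E[M(T)^2].
\]
Since $M$ is centred, Jensen's inequality gives $\Phi(M)\le TW(m^2+q)-T_0q/2$. Equality holds if $J=1$ and $m+M_1$ takes the values $\pm\sqrt{m^2+q}$, with the probabilities which make $M_1$ centred. Hence $K$ equals
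\begin{equation}\label{Km}
K(m):=\max_{q\ge0}\Big\{TW(m^2+q)-\frac{T_0}2\,q\Big\}.
\end{equation}
If $w=W(s)$, then $W'(s)=e^{-w}/(1+w)$. It follows that $K(0)$ is the number $\kappa$ in \eqref{kappa}. Clearly $K(m)\ge\kappa$.

\begin{theorem}\label{onebit}
Let $T_0>T$.
\begin{enumerate}
\item[(i)] For every fixed $\mu\in L^2[0,T]$, the limit \eqref{kappa} holds for $Z=B(T_0)$.
\item[(ii)] Let $\mu$ be constant and $R(T_0)=\mu T_0+B(T_0)$. Then for every $r>0$,
\[
e_r(B(T_0))\le e_r(\sign R(T_0))\le2e^{-K(\sqrt r\mu)/r}\le2e^{-\kappa/r}.
\]
In particular \eqref{kappa} also holds for the single bit $Z=\sign R(T_0)$.
\end{enumerate}
\end{theorem}

\dproof
Part (i) is Theorem \ref{main} with $m=0$. In (ii) only the middle inequality needs a proof.

Let $q\ge0$ and $\varphi=\sqrt{\mu^2+q/r}$. Let $P^\pm$ be the probability under which $R$ is a Brownian motion with drift $\pm\varphi$ on $[0,T_0]$. Since $\varphi\ge|\mu|$,
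\[
\frac{dP}{dP^\pm}=\exp\Big((\mu\mp\varphi)R(T_0)+\frac{qT_0}{2r}\Big)\le e^{qT_0/(2r)}\qquad\text{on }\{\pm R(T_0)\ge0\}.
\]
On this event the insider uses the control which is optimal under $P^\pm$. By Lemmas \ref{dual} and \ref{rods}(i), its error under $P^\pm$ is at most $e^{-TW(r\mu^2+q)/r}$. Add the two contributions and optimize over $q$.
\fproof

\begin{remark}{\rm
The threshold $T_0=2T$ is already visible without delay: the reciprocal of $\E[\delta_Z(z)|\F_T]$ is integrable exactly when $T_0>2T$. The contribution of Theorem \ref{onebit} is the rate. At the other end, the assumption $T_0>T$ cannot be dropped. If $Z=B(T)$, the constant control $1/R(T)$ has gain $1$ for every delay, although $\kappa$ stays bounded as $T_0\downarrow T$.}
\end{remark}

Next, put
\[
\kappa_*=\max_{s\ge0}\{W(s)-s/2\}=\frac{w_*^2}{1+w_*}\approx0.102,\qquad(1+w_*)e^{w_*}=2 .
\]

\begin{coro}\label{gaussbest}
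Let $\mu$ be fixed and let $Z$ be given by \eqref{gauss}.
\begin{enumerate}
\item[(i)] $K\le\kappa_*T$ in every dimension $d$. This bound is approached by $B(T_0)$ as $T_0\downarrow T$.
\item[(ii)] $K>0$ if and only if $\int_0^T(\theta\cdot\beta)^2dt>\int_T^{T_0}(\theta\cdot\beta)^2dt$ for some $\theta\in\R^d$.
\end{enumerate}
\end{coro}

\dproof
Here $m=0$. Part (i) follows from $H\le\kappa_*$ and \eqref{kappa}.

If there is $\theta$ as in (ii), take $J=1$ and $M_1=\pm a\theta$ with equal probabilities. Since $W'(0)=1$, dominated convergence gives $\Phi(M)>0$ for small $a>0$. If there is no such $\theta$, then $W(s)\le s$ and the martingale property give
\[
2\Phi(M)\le\E\Big[\int_0^T(M(T)\cdot\beta)^2dt-M(T)\cdot\Sigma M(T)\Big]\le0 .
\]
\fproof

\begin{remark}{\rm
Martingales with $J=1$ do not suffice in general. Let $d=1$, $m=0$, $T=2$, $\beta=1$ on $[0,1]$, $\beta=a$ on $(1,2]$ and $\Sigma=a^4$, where $0<a<1$. Put $g(s)=W(s)-s/2$ and let $s_*$ be its maximizer. A martingale with $M_1^2=s_*$ and $M_2^2=s_*/a^2$ gives $K\ge2\kappa_*-s_*a^2/2$. With $J=1$ one gets at most $\sup_s\{g(s)+g(a^2s)\}$, which tends to $\kappa_*$ as $a\to0$.}
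\end{remark}

\subsection{Inside harvesting with a delayed control}

Consider a variant of the population model of \cite{DO} in which the noise is proportional to the harvesting rate:
\[
dX(t)=\big(-a_0X(t)+a_1X(t-\tau)-u(t)\big)dt+\sigma u(t)dB(t),\qquad0\le t\le L .
\]
Here $a_0,a_1,\tau,\sigma>0$, and the initial segment is deterministic, continuous and positive. The control acts with a fixed delay $r$, and there are no sign constraints on $u$ or $X$. The aim is to minimize $\E[X(L)^2]$. Let $\ell$ be the real root of $\ell+a_0=a_1e^{-\ell\tau}$.

\begin{coro}
Let $c>1$. For an insider who knows $B(cL)$,
\[
\lim_{L\to\infty}\frac1L\ln\inf_u\E[X(L)^2]=2\ell-\frac1r\max_{q\ge0}\Big\{W\Big(\frac r{\sigma^2}+q\Big)-\frac c2\,q\Big\}.
\]
The limit is the same if she knows only the sign of $\sigma B(cL)-cL$. Without inside information it is $2\ell-W(r/\sigma^2)/r$. So the information lowers the growth rate if and only if $W'(r/\sigma^2)>c/2$.
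\end{coro}

\dproof
Let $x(t)$ be the solution for $u=0$. By comparison, it lies between two positive multiples of $e^{\ell t}$. Let $k>0$ be the fundamental solution, and take $\mu=-1/\sigma$. Variation of constants gives
\[
X(L)=x(L)\Big(1-\int_0^Lv\,dR\Big),\qquad v(t)=-\frac{\sigma k(L-t)u(t)}{x(L)}.
\]
Since $u\mapsto v$ is a bijection of the controls, this is Problem \ref{prob} on $[0,L]$. Brownian scaling turns it into the problem with $T=1$, $T_0=c$, delay $r/L$ and market price of risk $-\sqrt L/\sigma$. Thus \eqref{mr} holds with $m=-\sqrt r/\sigma$. The first two claims follow from Theorems \ref{main} and \ref{onebit}(ii) and from \eqref{Km}. The third follows from Lemmas \ref{dual} and \ref{rods}(i), and the last from the concavity of $W$.
\fproof

\section{General inside information}

We return to a fixed $\mu\in L^2[0,T]$ and ask how much can be gained by leaving the Gaussian class. Let $\xi$ be standard normal and put
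\[
\psi(y)=-\E\big[\ln\big((1+y\xi)^2\big)\big],\qquad\Gamma=\max_{y\in\R}\psi(y).
\]
For $0<|y|\le1$, the variables $1+y\xi$ and $y+\xi$ have uniformly bounded densities on $[-\frac12,\frac12]$ and uniformly Gaussian tails. So each moment of $\ln|1+y\xi|$ and of $\ln|y+\xi|$ is bounded for $|y|\le1$. For $|y|>1$ we write $\ln|1+y\xi|=\ln|y|+\ln|1/y+\xi|$. It follows that $\psi$ is continuous and tends to $-\infty$ as $|y|\to\infty$, so that it has a maximizer $y_*$. It also follows that
\begin{equation}\label{var}
C_1:=\sup_y\operatorname{Var}\big[\ln\big((1+y\xi)^2\big)\big]<\infty .
\end{equation}

Numerically $\Gamma\approx0.491$. The inequality $\Gamma>\kappa_*$ can be checked by hand. By symmetry and Jensen's inequality,
\[
\psi(y)=-\E\ln|1-y^2\xi^2|\ge-\tfrac12\ln(1-2y^2+3y^4),
\]
so $\Gamma\ge\frac12\ln\frac32>0.2$. On the other hand $w_*<0.4$, so $\kappa_*<0.12$.

The number $\Gamma/2$ is the Shannon control capacity of a centred Gaussian gain (\cite{RS}, Theorem 3.4). The use of a uniform variance bound in (i) below follows the strong converse in \cite{RS}. There the constant governs logarithmic stability. Part (ii) shows that a very small amount of inside information makes it the mean square rate.

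\begin{theorem}\label{general}
\begin{enumerate}
\item[(i)] If $Z$ satisfies the Jacod condition at time $T$, then
\[
\limsup_{r\to0}r\ln\frac1{e_r(Z)}\le\Gamma T .
\]
\item[(ii)] For every $\varepsilon>0$ there is an $\F_T$-measurable, integer valued $Z$, not depending on $r$, whose entropy is less than $\varepsilon$ and for which
\[
\lim_{r\to0}r\ln\frac1{e_r(Z)}=\Gamma T .
\]
\end{enumerate}
\end{theorem}

\dproof
Let $Q$ be the probability on $\F_T$ under which $R$ is a Brownian motion. It is equivalent to $P$, and $dP/dQ\in L^2(Q)$.

(i) Let $v\in\A_r$, $n=\lceil T/r\rceil$ and $X_k=1-\int_0^{kr\wedge T}v\,dR$. Under $Q$ and given $\F_{(k-1)r}$, the variable $X_k$ is Gaussian with mean $X_{k-1}$. By induction $X_k\ne0$ a.s., and $X_k/X_{k-1}$ has the conditional law of $1+y_k\xi$ for some $\F_{(k-1)r}$-measurable $y_k$. By \eqref{var}, the variables
\[
-\ln(X_k^2/X_{k-1}^2)-\psi(y_k)
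\]
are martingale differences with variance at most $C_1$. Since $\psi\le\Gamma$, Chebyshev's inequality gives, for each $a>0$,
\[
Q\big((1-G(v))^2<e^{-n(\Gamma+a)}\big)\le\frac{C_1}{na^2}.
\]
So for every insider control $u$ the set
\[
\big\{(\omega,z):\ (1-G(u(\cdot,z)))^2<e^{-n(\Gamma+a)}\big\}
\]
has $Q\otimes P_Z$-measure at most $C_1/(na^2)$. The law of $(\omega,Z)$ is absolutely continuous with respect to $Q\otimes P_Z$. Hence, for all small $r$ and uniformly in $u$, it gives this set mass at most $\frac12$. Thus $e_r(Z)\ge\frac12e^{-n(\Gamma+a)}$, and (i) follows since $a$ is arbitrary.

(ii) The idea is to use a control which almost always works, and to let $Z$ warn the insider when it will not. For $n\ge2$ and $1\le k\le n$ consider the window
\[
I_{n,k}=\Big(\frac{(k-1)T}n,\ \frac{(k-1)T}n+\frac T{n^2}\Big],
\]
and let $\xi_{n,k}$ be the increment of $R$ over it, multiplied by $n/\sqrt T$. For each $n$ these variables are independent and standard normal under $Q$. Put
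\[
\Pi_n=\prod_{k=1}^n(1+y_*\xi_{n,k}),\qquad E_n=\big\{\Pi_n^2>e^{-n\Gamma+n^{3/4}}\big\}.
\]
Under $Q$, the variable $\ln\Pi_n^2+n\Gamma$ is a sum of $n$ centred i.i.d.\ terms with all moments finite. Its moment of order $32$ is therefore $O(n^{16})$. Hence $Q(E_n)=O(n^{-8})$, and $P(E_n)=O(n^{-4})$ by the Cauchy--Schwarz inequality. Let $N$ be the largest $n$ for which $E_n$ occurs, with $N=0$ if there is none. Then $\E[N]\le\sum_nnP(E_n)<\infty$.

Define
\[
Z'=\big(N,\ \sign R(T),\ N'\big),\qquad N'=\big\lfloor e^{\Gamma N}\ln|R(T)|\big\rfloor .
\]
We have $\E\ln(1+|N'|)\le\Gamma\,\E[N]+\E\ln\big(2+\big|\ln|R(T)|\big|\big)<\infty$. An integer valued variable with a finite logarithmic moment has finite entropy, by Gibbs' inequality with weights proportional to $(1+|k|)^{-2}$. So $Z'$ has finite entropy.

Let $Z=Z'$ on $\{N\ge n_0\}$, and let $Z$ take one further value on $\{N<n_0\}$. The entropy of $Z$ tends to $0$ as $n_0\to\infty$. Fix $n_0\ge2$ so that it is less than $\varepsilon$, and label the values of $Z$ by integers.

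Let $r$ be so small that $n:=\lfloor T/r\rfloor-2\ge n_0$. The insider can read from $Z$ which of the following cases holds.
\begin{itemize}
\item If $N<n$, she uses $u=-y_*(n/\sqrt T)\prod_{i<k}(1+y_*\xi_{n,i})$ on $I_{n,k}$, and $u=0$ outside the windows. This control belongs to $\A_r$, because the gaps between windows have length $T(n-1)/n^2\ge T/(n+2)\ge r$. We have $1-G(u)=\Pi_n$, and $E_n$ does not occur.
\item If $N\ge n$, she uses the constant control $u=\sign R(T)\exp(-e^{-\Gamma N}N')$. Then $1\le G(u)\le\exp(e^{-\Gamma N})\le1+2e^{-\Gamma n}$.
\end{itemize}
In both cases $(1-G(u))^2\le4e^{-n\Gamma+n^{3/4}}$. Since $nr\to T$, this together with (i) proves (ii).
\fproof

By \cite{AIS}, the additional logarithmic utility of a discrete $\F_T$-measurable $Z$, in the market without delay, equals its entropy. The information in Theorem \ref{general}(ii) is therefore worth less than $\varepsilon$ by the criterion of \cite{DO}. Under execution delay, it gives the largest exponential rate of the Sharpe ratio that the Jacod condition allows.

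\end{document}
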